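\documentclass[12pt, twoside]{amsart}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\id{1\!\!1}
\newcommand\F{{\mathcal F}}
\newcommand\G{{\mathcal G}}
\newcommand\A{{\mathcal A}}
\newcommand\cC{{\mathcal C}}
\newcommand\cP{{\mathcal P}}
\newcommand\cS{{\mathcal S}}
\newcommand\ff{{\mathbb F}}
\renewcommand\P{\mathbb P}
\newcommand\Q{\mathbb Q}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[Entropy and It\^o calculus for anticipating processes]{Entropy of progressive disclosures and It\^o calculus for anticipating processes}
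\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meyer, Yor and Aksamit measured by entropy the effect of a discrete information on stochastic integrals. We treat information whose entropy may be infinite. Roughly, a process has order $\gamma$ if $\varepsilon^{-1/\gamma}$ units of entropy, disclosed progressively, make it predictable up to an error $\varepsilon$. For a Brownian motion on $[0,1]$, we prove that the processes of order greater than $1/2$ can be integrated, are stable under integration, and obey It\^o's formula. No process of order less than $1/2$ has tight forward sums over all Brownian motions of all larger filtrations. Stochastic differential equations with bounded Lipschitz coefficients, arbitrary anticipating initial value and drift, and an input of order $\gamma>1/2$ in the diffusion coefficient have a solution in this class. If the drift anticipates only through the input, the solution is unique when the derivative of the diffusion coefficient is $\eta$-H\"older with $\eta\gamma>1/2$. Uniqueness can fail whenever $\eta\gamma<1/2$.
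\end{abstract}

\section{Introduction}

The effect of additional information on martingales has been related to entropy since the work of Meyer \cite{meyer} and Yor \cite{yor} on initial enlargement with a partition. Meyer also asked how to measure the perturbation when knowledge enters the system progressively. Aksamit \cite{aksamit} answered this for a discrete mark disclosed at a thin time. Mutual information plays the same role for other enlargements in Ankirchner, Dereich and Imkeller \cite{ADI1,ADI2}. The basic estimate in these works is that information of entropy $I$ shifts a stochastic integral by at most a multiple of $\sqrt I$ times the norm of the integrand.

This estimate says nothing about most anticipating integrands. Their exact values carry infinite entropy, and the integrator need not be a semimartingale in any filtration to which they are adapted. We ask how fast the entropy may diverge before It\^o calculus is lost. To this end we attach to every measurable process $H$ a number $\ord H\in[0,\infty]$, see Definition \ref{def:ord}. It is the supremum of the $\gamma$ for which
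\[
\|H-H^n\|_{L^2(0,1)}=O(2^{-\gamma n})\quad\text{a.s.},
\]
where $H^n$ is predictable after a discrete progressive disclosure of entropy at most $2^n$. The answer is that the threshold is $\ord H=1/2$.

Theorem \ref{th:calc} shows that the class $\A=\{H:\ord H>1/2\}$ carries a closed stochastic calculus with respect to Brownian motion. Forward Riemann sums converge, integration raises the order by at least $1/2$, and It\^o's formula holds within $\A$. The class contains the integrands of It\^o, of countable and thin enlargements, and the continuous ones of finite $p$-variation with $p<2$, together with all their predictable Lipschitz combinations.

Theorem \ref{th:conv} is a converse for each individual process. If $\ord H>1/2$, the forward sums of $H$ are tight over all Brownian motions of all larger filtrations. If $\ord H<1/2$, they are not.

Theorem \ref{th:sde} concerns the equation
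\begin{equation}\label{sde}
X_t=\xi+\int_0^t\sigma(s,X_s,H_s)\,dB_s+\int_0^t b(s,X_s)\,ds,
\end{equation}
where $\sigma$ and $b$ are bounded and Lipschitz, $\sigma$ is predictable, $H\in\A$, and $\xi$ and $b$ may anticipate in any measurable way. A solution in $\A$ always exists. Uniqueness depends on a balance between information and smoothness. When $b$ anticipates only through $H$, it suffices that $\partial_x\sigma$ be $\eta$-H\"older with $\eta\ord H>1/2$, and this exponent is optimal. We do not decide the critical cases $\ord H=1/2$ and $\eta\ord H=1/2$.

There are several earlier approaches to anticipating calculus. Nualart and Pardoux \cite{NP} use Malliavin derivatives, and Ocone and Pardoux \cite{OP} solve in this way Stratonovich equations with anticipating initial value and drift and smooth deterministic diffusion coefficient. Russo and Vallois \cite{RV} study the forward integral and the substitution of a finite-dimensional random parameter. Young's integral \cite{young} relies on regularity in time. So does the rough path method of Coutin, Friz and Victoir \cite{CFV}, which allows random vector fields with more than two derivatives; Davie \cite{davie} gave examples of non-uniqueness below two derivatives. Here we assume neither Malliavin differentiability nor regularity in time.

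Several of our tools are borrowed. The passage from one level of entropy to the next is Dudley's chaining \cite{dudley}. Chaining with coverings by predictable processes, and lower bounds of Sudakov type for it, were developed in discrete time by Rakhlin, Sridharan and Tewari \cite{RST}; see also Block, Dagan and Rakhlin \cite{BDR}. Lemma \ref{decode} is arithmetic coding \cite{CT}, and Lemma \ref{steps} is free-knot approximation \cite{devore}. The proof of Theorem \ref{th:conv} is guided by Duncan's relation between information and filtering error \cite{duncan}.

\section{Progressive approximation by discrete information}

\subsection{Preliminaries}

Let $(\Omega,\G,\P)$ be a complete probability space and $\ff=(\F_t)_{t\in[0,1]}$ a filtration satisfying the usual conditions. Let $B$ be an $m$-dimensional $\ff$-Brownian motion.

A \emph{process} is a jointly measurable map from $[0,1]\times\Omega$ to a separable Hilbert space, with paths in $L^2(0,1)$. No adaptedness is implied. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L^2(0,1)$ and uniform norms of a path. The set of $\ff$-predictable processes is $\cP$. Integrands take values in $d\times m$ matrices, and $c\cdot B$ is the It\^o integral of $c\in\cP$. For a continuous function $f$ and $N\geq1$ we put
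\[
V_N(f):=\sup\Big\{\sum_{i=1}^N|f(t_i)-f(t_{i-1})|:\ 0\le t_0\le\dots\le t_N\le1\Big\}.
\]
This seminorm increases with $N$, is continuous for uniform convergence, and dominates $\|f-f(0)\|_\infty$.

\subsection{Adding finitely many partitions}

A \emph{disclosure} $\mathfrak d$ consists of $\ff$-stopping times $0=T_0\le T_1\le\dots\le T_J\le T_{J+1}=1$ and random variables $\xi_1,\dots,\xi_J$ with finitely many values. The mark $\xi_j$ becomes known at time $T_j$. Write $x_{\le j}=(x_1,\dots,x_j)$ and
\[
q_j(x_j|x_{<j}):=\frac{\P(\xi_{\le j}=x_{\le j}\,|\,\F_{T_j})}{\P(\xi_{<j}=x_{<j}\,|\,\F_{T_j})},
\]
taking the uniform law when the denominator vanishes. The entropy of $\mathfrak d$ is
\[
\Ent(\mathfrak d):=\E[\Sigma(\mathfrak d)],\qquad \Sigma(\mathfrak d):=-\sum_{j=1}^J\log q_j(\xi_j|\xi_{<j}).
\]
For one mark disclosed at a stopping time this is the entropy of \cite{aksamit}. In general it is a causally conditioned entropy, as in the theory of directed information \cite{massey}. A process is called \emph{$\mathfrak d$-predictable} if it is obtained by putting $x=(\xi_1,\dots,\xi_J)$ in a family of the form
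\begin{equation}\label{family}
c^x=\sum_{j=0}^J\id_{(T_j,T_{j+1}]}\,c_{j,x_{\le j}},\qquad c_{j,x_{\le j}}\in\cP .
\end{equation}

\begin{definition}\label{def:ord}
The order $\ord H$ of a process $H$ is the supremum of the $\gamma\geq0$ for which there are disclosures $\mathfrak d_n$ with $\Ent(\mathfrak d_n)\le2^n$, and $\mathfrak d_n$-predictable processes $H^n$, such that $\sup_n2^{\gamma n}\|H-H^n\|<\infty$ a.s. We put $\A:=\{H:\ord H>1/2\}$.
\end{definition}

The next two lemmas turn this definition into a covering property.

\begin{lemma}\label{decode}
Let $q_j(\cdot|x_{<j})$ be $\F_{T_j}$-measurable probability vectors on finite sets, and let $c^x$ be as in \eqref{family}. There are a jointly measurable family $(c^{[u]})_{u\in[0,1)}$ in $\cP$ and, for each $\omega$, a partition of $[0,1)$ into half-open intervals $I_x(\omega)$ of lengths $\prod_jq_j(x_j|x_{<j})$, such that $c^{[u]}(\omega)=c^x(\omega)$ for $u\in I_x(\omega)$.
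\end{lemma}
\begin{proof}
Divide $[0,1)$ in the proportions $q_1$, divide the piece labelled $x_1$ in the proportions $q_2(\cdot|x_1)$, and continue. The $j$-th label $x_j(u)$ of a point $u$ is $\F_{T_j}$-measurable. Hence $c^{[u]}:=c^{x(u)}$ is predictable.
\end{proof}

A \emph{codebook} is an increasing sequence $\cC=(\cC_n)_{n\ge0}$ of finite subsets of $\cP$ with $\cC_0=\{0\}$ and $\log|\cC_n|\le2^{n+o(n)}$. Any sequence $(\cC_n)_{n\geq1}$ satisfying this bound gives a codebook by adding $0$ and taking successive unions, and we do so without comment. For a function $h\in L^2(0,1)$ and $\omega\in\Omega$, let
\[
\dist(h,\cC_n):=\min_{c\in\cC_n}\|h-c(\omega)\|,\qquad [h]_\gamma:=\sup_{n\ge0}2^{\gamma n}\dist(h,\cC_n).
\]
Note that $\|h\|\le[h]_\gamma$. Ties between nearest elements are broken by a fixed ordering of $\cC_n$.

\begin{lemma}\label{code}
The order of $H$ is the supremum of the $\gamma\geq 0$ such that $[H]_\gamma<\infty$ a.s.\ for some codebook.
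\end{lemma}
\begin{proof}
Let $\mathfrak d_n$ and $H^n$ be as in Definition \ref{def:ord}. By the Markov inequality and the Borel--Cantelli lemma, a.s.\ $\Sigma(\mathfrak d_n)\le n^22^n$ for large $n$. Let $\cC_n$ consist of the processes $c^{[i/N]}$, $0\le i<N$, of Lemma \ref{decode}, where $N=\lceil\exp(n^22^n)\rceil$. The interval of the true marks has length $e^{-\Sigma(\mathfrak d_n)}$. For large $n$ it therefore contains some $i/N$, and then $\dist(H^n,\cC_n)=0$.

Conversely, let $[H]_\gamma<\infty$ and $0<\lambda<1$. Disclose at time $0$ the element of $\cC_{\lfloor\lambda n\rfloor}$ nearest to $H$. For large $n$ this has entropy at most $2^n$, so $\ord H\ge\lambda\gamma$.
\end{proof}

\begin{lemma}\label{examples}
\textup{(a)} $\ord(H,H')=\min(\ord H,\ord H')$.

\textup{(b)} Let $u(\cdot,h)\in\cP$ for each $h$, and let $u$ be $\eta$-H\"older in $h$, uniformly in $(t,\omega)$, with $0<\eta\le1$. Then $\ord u(\cdot,H)\ge\eta\ord H$.

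\textup{(c)} Suppose that there are $c_1,c_2,\ldots\in\cP$ such that almost every path $H(\omega)$ is one of the $c_i(\omega)$. Then $\ord H=\infty$.

\textup{(d)} An $\R^d$-valued random variable, viewed as a constant process, has infinite order. So has $\id_{(\tau,1]}$ for any random time $\tau$.

\textup{(e)} A continuous $\R^d$-valued process with paths of finite $p$-variation, $p\geq1$, has order at least $1/p$.
\end{lemma}
\begin{proof}
For (a) take products of codebooks, and their projections. For (b) take images and use $\|u(\cdot,h)-u(\cdot,c)\|\le C\|h-c\|^\eta$. For (c) take $\cC_n=\{c_1,\dots,c_n\}$. For (d) and (e) take the step functions $\cS_n$ of Lemma \ref{steps}; in case (e), $V_N(H)=O(N^{1-1/p})$ by H\"older's inequality.
\end{proof}

We call the processes in (c) \emph{countably predictable}. They include the processes that are predictable in the initial enlargement with a countable partition, hence those of \cite{aksamit}. Indeed, on each atom such a process agrees with an $\ff$-predictable one, which we may stop when its energy reaches an integer level.

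\section{Stochastic integrals of processes of order greater than $1/2$}

\subsection{Main results}

For $h\in L^2(0,1)$, let $\Pi_Nh$ vanish on $[0,1/N]$ and be equal on $(\frac iN,\frac{i+1}N]$ to the mean of $h$ over $(\frac{i-1}N,\frac iN]$. The operator $\Pi_N$ is a contraction of $L^2(0,1)$, preserves $\cP$, and tends strongly to the identity. The \emph{forward sum} $\Pi_NH\cdot B$ is a finite sum, defined for every process $H$.

\begin{theorem}\label{th:calc}
To each integrand $H\in\A$ there corresponds a continuous process $H\cdot B$ with the following properties.
\begin{itemize}
\item[(a)] $\|\Pi_NH\cdot B-H\cdot B\|_\infty\to0$ in probability.
\item[(b)] The integral is additive in $H$. If $H$ is countably predictable, then $H\cdot B=c_i\cdot B$ a.s.\ on $\{H=c_i\}$. Almost surely, $H\cdot B$ is constant on every interval on which $H$ vanishes a.e.
\item[(c)] Let $\xi$ be any $\R^d$-valued random variable, $k$ any $\R^d$-valued process, and $X=\xi+H\cdot B+\int_0^\cdot k_s\,ds$. Then
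\[
\ord X\ge\min\big(\ord H+\tfrac12,\ \ord k+1\big)\geq 1.
\]
\item[(d)] For such $X$ and $F\in C^2(\R^d)$, the process $DF(X)H$ belongs to $\A$ and
\[
F(X)=F(\xi)+\big(DF(X)H\big)\cdot B+\int_0^\cdot\Big(DF(X_s)k_s+\tfrac12\operatorname{tr}\big(H_s^{\top}D^2F(X_s)H_s\big)\Big)ds .
\]
\end{itemize}
\end{theorem}

The order of $H$ does not involve $B$, so a converse has to let the integrator vary. We call a real process $H$ a \emph{good integrand} if the laws of the variables $(\Pi_NH\cdot B')_1$ form a tight family. Here $N\ge1$, and $B'$ ranges over all real Brownian motions of all filtrations $\ff'\supset\ff$ on extensions of $(\Omega,\G,\P)$.

\begin{theorem}\label{th:conv}
Let $H$ be a real process. If $\ord H>1/2$, then $H$ is a good integrand. If $\ord H<1/2$, then it is not.
\end{theorem}

\subsection{Proof of Theorem \ref{th:calc}}

\emph{Step 1. One level of entropy.} Fix a codebook $\cC$. Apply Lemma \ref{gauss} to all differences of two elements of $\cC_{n+1}$, with
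\[
N=2^n,\qquad u^2=4\log|\cC_{n+1}|+2n,\qquad v\in\{2^j:-n^2\le j\le n\}.
\]
We obtain numbers $a_n=2^{n/2+o(n)}$ and events $E_n$, with $\P(E_n^c)\le Cn^2e^{-n}$, on which
\begin{equation}\label{level}
V_{2^n}\big((c-c')\cdot B\big)\le a_n\big(\|c-c'\|+2^{-n^2}\big)\quad\text{for all }c,c'\in\cC_{n+1}\text{ with }\|c-c'\|\le n .
\end{equation}
This is a pathwise form of the entropy estimate recalled in the introduction. The same $a_n$ and the same probability bound serve for any Brownian motion, and for any codebook whose cardinalities are no larger. For almost every $\omega$ there is $n_0(\omega)\geq1$ such that $\omega\in E_n$ for all $n\ge n_0$.

\emph{Step 2. Construction.} Fix such an $\omega$, a number $\gamma>1/2$, and a function $h$ with $[h]_\gamma<\infty$. Let $c_n\in\cC_n$ be nearest to $h$. Then $\|c_{n+1}-c_n\|\le2\min(\|h\|,2^{-\gamma n}[h]_\gamma)$. By \eqref{level}, the functions $(c_n\cdot B)(\omega)$ converge uniformly to a limit $h\cdot B$, and
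\begin{equation}\label{tail}
V_{2^n}(h\cdot B-c_n\cdot B)\le(1+[h]_\gamma)\,r_n\qquad\text{for }n\ge\max(n_0,2\|h\|),
\end{equation}
where
\[
r_n:=\sum_{j\ge n}a_j\big(2^{1-\gamma j}+2^{-j^2}\big)=2^{(1/2-\gamma)n+o(n)} .
\]
By \eqref{level} again, any $c_n'\in\cC_n$ with $\|h-c'_n\|=O(2^{-\gamma'n})$ for some $\gamma'>1/2$ give the same limit. We define $H\cdot B$ by taking $h=H(\omega)$. Comparing two codebooks with their union shows that, up to a null set, $H\cdot B$ does not depend on the codebook.

The integral has the following continuity property at the fixed $\omega$:
\begin{equation}\label{cont}
\sup_j[h^j]_\gamma\le M\ \text{ and }\ \|h^j-h\|\to0\quad\Longrightarrow\quad\|h^j\cdot B-h\cdot B\|_\infty\to0 .
\end{equation}
Indeed $[h]_\gamma\le M$. For every large $n$, \eqref{level} and \eqref{tail} bound the last norm by
\[
2(1+M)r_n+a_n\big(\|h^j-h\|+2^{1-\gamma n}M+2^{-n^2}\big).
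\]
Let $j\to\infty$ and then $n\to\infty$.

\emph{Step 3. Proof of} (a) \emph{and} (b). Let $c_n\in\cC_n$ be nearest to $H$. Apply Step 1 to the codebook $(\Pi_N\cC_n)$. Since $\Pi_N$ is a contraction and the finite sums $\Pi_Nc_j\cdot B$ tend to $\Pi_NH\cdot B$, summing \eqref{level} gives, for $n\ge2M$,
\begin{equation}\label{sums}
\P\big(\|\Pi_N(H-c_n)\cdot B\|_\infty>(1+M)r_n\big)\le\P([H]_\gamma>M)+C\sum_{j\ge n}j^2e^{-j}.
\end{equation}
The bound does not depend on $N$. For fixed $n$, $\max_{c\in\cC_n}\|(\Pi_Nc-c)\cdot B\|_\infty$ tends to $0$ in probability. Together with \eqref{tail}, this proves (a), and additivity follows.

The assertion on countably predictable processes follows from Step 2 with the codebook $\{c_1,\dots,c_n\}$. For rational $s<t$, the codebook $(\id_{(s,t]}\cC_n)$ shows that
\[
\big((\id_{(s,t]}H)\cdot B\big)_1=(H\cdot B)_t-(H\cdot B)_s\quad\text{a.s.}
\]
By construction the left side is zero whenever $\id_{(s,t]}H(\omega)=0$ a.e. Continuity of paths completes the proof of (b).

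\emph{Step 4. Proof of} (c). Let $1/2<\gamma<\ord H$, with codebook $\cC$. Let either $0<\kappa<\ord k$, with codebook $\mathcal D$, or $\kappa=0$, with $\mathcal D_n=\{0\}$. For $c\in\cP$ put $\theta^c_t:=t+\int_0^t|c_s|^2ds$. The predictable processes
\begin{equation}\label{newcode}
c\cdot B+\int_0^\cdot d_s\,ds+g(\theta^c),\qquad c\in\cC_n,\ d\in\mathcal D_n,\ g\in\cS_n,
\end{equation}
form a codebook.

Fix $\omega$. Let $x=x_0+h\cdot B+\int_0^\cdot\ell_s\,ds$, where $|x_0|$, $[h]_\gamma$ and $[\ell]_\kappa$ are at most $M$. In this step and the next, the constants and the meaning of ``large $n$'' depend on $(x_0,h,\ell)$ only through $M$. Let $c_n$ and $d_n$ be nearest to $h$ and $\ell$, and put $f_n:=x-c_n\cdot B-\int_0^\cdot d_n\,ds$. For large $n$, \eqref{tail} gives
\[
V_{2^n}(f_n)\le(1+M)r_n+M2^{-\kappa n},\qquad\|f_n\|_\infty\le C .
\]
Moreover $\theta^{c_n}_1\le1+4M^2$. Lemma \ref{steps}, applied to $f_n$, yields a process $\hat x_n$ of the form \eqref{newcode}, with $c=c_n$ and $d=d_n$, such that
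\begin{equation}\label{gain}
\|x-\hat x_n\|_\infty\le C,\qquad
\|x-\hat x_n\|_{L^2(d\theta^{c_n})}\le C\big(2^{-n}r_n+2^{-(1+\kappa)n}\big).
\end{equation}
Since $d\theta^{c_n}\ge dt$ and $2^{-n}r_n=2^{-(\gamma+1/2)n+o(n)}$, this proves (c).

\emph{Step 5. Proof of} (d). Take $1/2<\gamma<\min(1,\ord H)$ and $\kappa=0$ in Step 4. Let $[\,\cdot\,]'_\gamma$ refer to the codebook
\[
\big\{DF\big(c\cdot B+g(\theta^c)\big)\,c:\ c\in\cC_n,\ g\in\cS_n\big\}.
\]
By \eqref{tail} for one value of $n$, we have $\|x\|_\infty\le C$. As $DF$ is locally Lipschitz, \eqref{gain} gives, for large $n$,
\[
\|DF(x)h-DF(\hat x_n)c_n\|\le C\|h-c_n\|+C\|x-\hat x_n\|_{L^2(d\theta^{c_n})}\le C2^{-\gamma n}.
\]
Also $\|DF(x)h\|\le C$. Therefore
\begin{equation}\label{unif}
[DF(x)h]'_\gamma\le C(\omega,M).
\end{equation}

Let $H^N$ be the element of $\cC_N$ nearest to $H$. Then $\dist(H^N,\cC_n)=0$ for $n\ge N$, and so $[H^N]_\gamma\le2[H]_\gamma$. Choose random elements $\xi^N$ of $\R^d$ and $k^N$ of $L^2(0,1)$, each with countably many values, within $1/N$ of $\xi$ and $k$. Put $X^N:=\xi^N+H^N\cdot B+\int_0^\cdot k^N_s\,ds$.

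On each set of a countable partition of $\Omega$, $X^N$ coincides with an adapted It\^o process. By (b) and the classical It\^o formula, the identity in (d) holds for $X^N$. By \eqref{cont}, $X^N\to X$ uniformly, so $DF(X^N)H^N\to DF(X)H$ in $L^2(0,1)$. By \eqref{unif}, $DF(X)H\in\A$, and by \eqref{unif} and \eqref{cont} the stochastic integrals converge a.s. The Lebesgue integrals converge as well, and (d) follows. \qed

\subsection{Proof of Theorem \ref{th:conv}}

Let $\ord H>1/2$. Inequality \eqref{sums} holds with any $B'$ in place of $B$, and with the same constants. For fixed $n$, Lemma \ref{gauss} shows that the variables $\max_{c\in\cC_n}|(\Pi_Nc\cdot B')_1|$ are tight over $N$ and $B'$. Hence $H$ is a good integrand.

Now let $\ord H<\gamma<1/2$, and put $\rho_n:=2^{-\gamma n}$.

\emph{Step 1. Events on which $H$ cannot be guessed.} Fix $n$. Choose $c_1,c_2,\ldots\in\cP$ successively, so that each event $\{\|H-c_i\|\le\rho_n\}$ adds probability greater than $e^{-2^n}$ to the union of the preceding ones. Continue as long as this is possible, which is for fewer than $e^{2^n}$ steps. The complement $A_n$ of the union satisfies
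\begin{equation}\label{small}
\P\big(A_n\cap\{\|H-c\|\le\rho_n\}\big)\le e^{-2^n}\qquad\text{for every }c\in\cP .
\end{equation}
The chosen processes form a codebook. Since $\ord H<\gamma$, we must have $\P(\limsup A_n)>0$. Fix $R$ such that $3p:=\P(\limsup A_n,\ \|H\|\le R)>0$.

Let $n_1$ be arbitrary. Choosing first $n_2$ and then $N$ large, we get $\P(\Gamma)\ge p$ for
\[
\Gamma:=\bigcup_{n_1\le n\le n_2}A_n\cap\big\{\|H\|\le R,\ \|H-\Pi_NH\|\le\rho_{n_2}/3\big\}.
\]
On $\Gamma$, let $\nu$ be the first $n\ge n_1$ for which $A_n$ occurs, and let $s:=2^{\nu/2}/\rho_\nu$. Outside $\Gamma$ put $\nu=\infty$ and $s=0$. The process $G:=\id_\Gamma\Pi_NH$ and the variable $s$ are bounded.

\emph{Step 2. The integrator.} Extend the space by a Brownian motion $W$ independent of $\G$, and put $Y:=W+s\int_0^\cdot G_t\,dt$. Let $\ff'$ and $\ff''$ be the usual augmentations of
\[
\F_t\vee\sigma(\nu)\vee\sigma(Y_u:u\le t)\qquad\text{and}\qquad\G\vee\sigma(Y_u:u\le t).
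\]
Then $W$ is an $\ff''$-Brownian motion. Let $\hat G$ be the $\ff'$-predictable projection of $G$, and $\Delta:=G-\hat G$. The innovation
\[
B':=Y-s\int_0^\cdot\hat G_t\,dt=W+s\int_0^\cdot\Delta_t\,dt
\]
is a continuous $\ff'$-martingale with bracket $t$, hence an $\ff'$-Brownian motion. Computing in $\ff''$, we get
\begin{equation}\label{innov}
(G\cdot B')_1=(\hat G\cdot B')_1+(\Delta\cdot W)_1+s\|\Delta\|^2 .
\end{equation}
The first two terms have second moments at most $R^2$, because $\E\|\hat G\|^2+\E\|\Delta\|^2=\E\|G\|^2$. We shall prove that the events $\Lambda_n:=\{\nu=n,\ \|\Delta\|\le\rho_n/3\}$ satisfy
\begin{equation}\label{claim}
\P(\Lambda_n)\le\exp\big(-\tfrac49\,2^n\big).
\end{equation}
Granting this, with probability at least $p-o(1)$ as $n_1\to\infty$, the event $\Gamma$ occurs and $s\|\Delta\|^2\ge2^{(1/2-\gamma)n_1}/9$. On $\Gamma$ the left side of \eqref{innov} is $(\Pi_NH\cdot B')_1$. So $H$ is not a good integrand.

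\emph{Step 3. Proof of \eqref{claim}.} Write $\mathcal E$ for the stochastic exponential, and define
\[
\P_0:=\mathcal E(-sG\cdot W)_1\,\P,\qquad \Q:=\mathcal E(-s\Delta\cdot W)_1\,\P=\mathcal E(s\hat G\cdot Y)_1\,\P_0 .
\]
Both measures agree with $\P$ on $\G$. Under $\P_0$, the process $Y$ is an $\ff''$-Brownian motion, so it is independent of $\G$. The density process $\mathcal E(s\hat G\cdot Y)$ is an $(\ff'',\P_0)$-martingale adapted to $\ff'$. Hence, for $\Lambda\in\F'_t$, the variable
\[
\Q(\Lambda|\G)=\E_{\P_0}\big[\id_\Lambda\,\mathcal E(s\hat G\cdot Y)_t\,\big|\,\G\big]
\]
is measurable for $\bigcap_{u>t}(\F_u\vee\sigma(\nu))$. This $\sigma$-field is $\F_t\vee\sigma(\nu)$, since $\nu$ takes finitely many values.

Let $\delta>0$. Choose a finite sum $\tilde G=\sum_j\zeta_j\id_{(t_j,t_{j+1}]}$, with $\zeta_j$ finitely valued and $\F'_{t_j}$-measurable, such that $\Q(\|\hat G-\tilde G\|>\rho_n/3)\le\delta$. By the preceding paragraph, on $\{\nu=n\}$ the $\Q$-conditional law of $(\zeta_j)$ given $\G$ is a product $\prod_jq_j(x_j|x_{<j})$ of $\F_{t_j}$-measurable probability vectors. Lemma \ref{decode} and \eqref{small} give
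\[
\Q\big(\nu=n,\ \|H-\tilde G\|\le\rho_n\big)=\int_0^1\P\big(\nu=n,\ \|H-c^{[u]}\|\le\rho_n\big)\,du\le e^{-2^n}.
\]
On $\Lambda_n$ we have $\|H-\hat G\|\le2\rho_n/3$. Letting $\delta\to0$, we obtain $\Q(\Lambda_n)\le e^{-2^n}$.

Finally, $d\P/d\Q=\mathcal E(s\Delta\cdot W)_1\exp(s^2\|\Delta\|^2)$, and $s^2\|\Delta\|^2\le2^n/9$ on $\Lambda_n$. By the Cauchy--Schwarz inequality,
\[
\P(\Lambda_n)^2\le\Q(\Lambda_n)\,\E_\P\Big[\id_{\Lambda_n}\frac{d\P}{d\Q}\Big]\le e^{-2^n}e^{2^n/9},
\]
which is \eqref{claim}. \qed

\section{Stochastic differential equations with anticipating data}

In this section we study \eqref{sde} under the following assumption.
\begin{itemize}
\item[({\bf L})] The variable $\xi$ is $\R^d$-valued, and $H\in\A$ takes values in a separable Hilbert space. The coefficient $\sigma(t,\omega,x,h)$ is predictable in $(t,\omega)$, and $b(t,\omega,x)$ is jointly measurable. For a constant $L$, both are bounded by $L$, $\sigma$ is $L$-Lipschitz in $(x,h)$, and $b$ is $L$-Lipschitz in $x$.
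\end{itemize}
A \emph{solution} is a continuous process $X\in\A$ which satisfies \eqref{sde}. The integral is defined, since $\sigma(\cdot,X,H)\in\A$ by Lemma \ref{examples}. For $0<\eta\le1$ we also consider the condition
\begin{itemize}
\item[({\bf D}$_\eta$)] $\sigma$ is differentiable in $x$, and $\partial_x\sigma$ is $\eta$-H\"older in $(x,h)$, uniformly in $(t,\omega)$.
\end{itemize}
We say that $b$ \emph{anticipates only through $H$} if $b(t,x)=\bar b(t,x,H_t)$, where $\bar b$ is predictable, bounded, and uniformly Lipschitz in $(x,h)$.

\begin{theorem}\label{th:sde}
\textup{(a)} Under \textup{({\bf L})}, equation \eqref{sde} has a solution.

\textup{(b)} Assume \textup{({\bf L})} and \textup{({\bf D}$_\eta$)} with $\eta\ord H>1/2$. If $b$ anticipates only through $H$, or if $\eta>1/2$, then the solution is unique.

\textup{(c)} Let $\gamma>1/2$ and $0<\eta<1/(2\gamma)$. For $d=m=1$, $\xi=0$ and $b=0$, there are an $\F_1$-measurable real process $H$ with $\ord H\ge\gamma$, and a deterministic $\sigma$ satisfying \textup{({\bf L})} and \textup{({\bf D}$_\eta$)}, for which \eqref{sde} has two solutions that differ a.s.
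\end{theorem}

\begin{proof}[Proof of \textup{(a)}]
Fix $1/2<\gamma<\min(1,\ord H)$ and a codebook $\mathcal H$ for which $M_0:=[H]_\gamma<\infty$ a.s. Let $H^N\in\mathcal H_N$ be nearest to $H$. As before, $\dist(H^N,\mathcal H_n)\le2^{1-\gamma n}M_0$ for all $n$ and $N$.

The deterministic drifts which are bounded by $L$ and $L$-Lipschitz in $x$ form a separable space for the distance $\int_0^1\sup_xe^{-|x|}|b(t,x)-b'(t,x)|\,dt$. Choose a random element $b^N$ of this space and a random variable $\xi^N$, each with countably many values, within $1/N$ of $b$ and $\xi$. Solve the classical It\^o equation for each of the countably many choices of data, and evaluate at $(\xi^N,H^N,b^N)$. This gives processes $X^N$ with
\[
X^N=\xi^N+K^N\cdot B+\int_0^\cdot b^N(s,X^N_s)\,ds,\qquad K^N:=\sigma(\cdot,X^N,H^N).
\]
All the $K^N$ are countably predictable, with one common list $c_1,c_2,\ldots\in\cP$. Define $\cC_0=\{0\}$ and
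\[
\cC_{n+1}:=\cC_n\cup\{c_{n+1}\}\cup\big\{\sigma(\cdot,\,c\cdot B+g,\,h):\ c\in\cC_n,\ g\in\cS_n,\ h\in\mathcal H_n\big\}.
\]
Since $\log|\cC_{n+1}|\le\log|\cC_n|+2^{n+o(n)}$, this is a codebook. From now on $[\,\cdot\,]_\gamma$, $n_0$ and $r_n$ refer to it. We claim that
\begin{equation}\label{apriori}
\sup_N\,[K^N]_\gamma<\infty\quad\text{a.s.}
\end{equation}

Fix $\omega$ and $N$. Put $e_n:=\dist(K^N,\cC_n)\le L$ and $M:=[K^N]_\gamma$. Since $e_n=0$ for large $n$, $M$ is finite. Below, $C$ may depend on $\omega$ but not on $N$ or $n$. Let $n\ge\max(n_0,2L)$, let $c\in\cC_n$ be nearest to $K^N$, and put $f:=X^N-c\cdot B$. By \eqref{tail},
\[
V_{2^n}(f)+\|f\|_\infty\le C(1+Mr_n).
\]
If $\|f\|_\infty\le4^n$, Lemma \ref{steps} with $\theta(t)=t$ gives $g\in\cS_n$ such that $\|f-g\|\le C2^{-n}(1+Mr_n)$. The definition of $\cC_{n+1}$ and the Lipschitz property of $\sigma$ then yield
\[
e_{n+1}\le C2^{-n}(1+Mr_n)+C2^{-\gamma n}.
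\]
If $\|f\|_\infty>4^n$, the same inequality holds because $e_{n+1}\le L\le L4^{-n}\|f\|_\infty$. Thus
\[
2^{\gamma(n+1)}e_{n+1}\le C+CM\,2^{(\gamma-1)n}r_n=C+CM\,2^{-n/2+o(n)} .
\]
The right side is at most $C+M/2$ for $n\ge n_1$, where $n_1$ depends on $\omega$ but not on $N$. For $n\le n_1$ we have $2^{\gamma n}e_n\le2^{n_1}L$. Hence $M\le\max(2C,2^{n_1}L)$, which proves \eqref{apriori}.

Each set $\{h:[h]_\gamma\le M\}$ is closed and totally bounded in $L^2(0,1)$. So the set of cluster points of $(K^N(\omega))_N$ is a.s.\ nonempty and compact. Its graph $\{(\omega,h):\liminf_N\|K^N(\omega)-h\|=0\}$ is measurable, and the measurable selection theorem provides a process $K$ whose paths are cluster points. By \eqref{apriori}, $K\in\A$.

Let $X$ be the pathwise solution of
\begin{equation}\label{ode}
X=\xi+K\cdot B+\int_0^\cdot b(s,X_s)\,ds .
\end{equation}
It belongs to $\A$ by Theorem \ref{th:calc}(c). Fix $\omega$ and a subsequence along which $K^N\to K$. By \eqref{cont}, $K^N\cdot B\to K\cdot B$ uniformly along it. Gronwall's lemma then gives $X^N\to X$ uniformly. Therefore $K=\sigma(\cdot,X,H)$ a.e., and $X$ is a solution.
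\end{proof}

\begin{proof}[Proof of \textup{(b)}]
Let $X$ and $X'$ be solutions. By Theorem \ref{th:calc}(c), they have order at least $1$. If $b$ anticipates only through $H$, the same statement gives
\[
\ord X\ge\min(\ord X,\ord H)+\tfrac12 .
\]
This forces $\ord X\ge\ord H$, and likewise for $X'$. Under either hypothesis of (b), we get $\eta\ord(X,X',H)>1/2$.

Let $D:=X-X'$, and let $\sigma^1,\dots,\sigma^m$ be the columns of $\sigma$. The matrix processes
\[
A^l_t:=\int_0^1\partial_x\sigma^l(t,X'_t+\lambda D_t,H_t)\,d\lambda
\]
are bounded, and they belong to $\A$ by Lemma \ref{examples}(b). We have
\[
D=\sum_l(A^lD)\cdot B^l+\int_0^\cdot k_s\,ds,\qquad|k|\le L|D| .
\]
Let $\tau:=\inf\{t:D_t\ne0\}\wedge1$ and $\tilde A^l:=\id_{(\tau,1]}A^l$. Then $\tilde A^l\in\A$ by Lemma \ref{examples}, and $\tilde A^lD=A^lD$.

Let $\psi$ be a bounded Lipschitz map on $d\times d$ matrices. Choose it equal to the identity on a ball which contains all values of the $A^l$, and all matrices within $1/2$ of the unit matrix $I$ in operator norm. Part (a), with input $(\tilde A^l)_l$ and diffusion coefficients $-\psi(u)\psi(h^l)$, provides a continuous $U\in\A$ such that
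\[
U=I-\sum_l\big(\psi(U)\tilde A^l\big)\cdot B^l+\int_0^\cdot\psi(U_s)\sum_l(\tilde A^l_s)^2\,ds .
\]
By Theorem \ref{th:calc}(d), applied to the pair $(U,D)$,
\[
UD=\sum_l\big((U-\psi(U))A^lD\big)\cdot B^l+\int_0^\cdot U_sk_s\,ds .
\]
Let $\tau':=\inf\{t:|U_t-I|_{\rm op}\ge1/2\}\wedge1$. By Theorem \ref{th:calc}(b), the stochastic integral vanishes on $[0,\tau']$. On this interval $|D_t|\le2|U_tD_t|\le3L\int_0^t|D_s|\,ds$, so $D=0$ there. By Theorem \ref{th:calc}(b) again, $U=I$ on $[0,\tau]$. Hence $\tau'>\tau$ on $\{\tau<1\}$, which contradicts the definition of $\tau$. Thus $\tau=1$ and $D=0$ a.s.
\end{proof}

\begin{proof}[Proof of \textup{(c)}]
For $j\ge1$, divide $J_j:=(\frac1{j+1},\frac1j]$ into $N_j:=\lceil2^{j/\gamma}\rceil$ equal cells. On each cell, let $S_t$ be the sign of the increment of $B$ over that cell. Put $H:=2^{-j}S$ and $A:=2^{-j\eta}S$ on $J_j$. The process $\id_{(1/j,1]}H$ has at most $\exp(C2^{j/\gamma})$ possible paths and is within $2^{-j}$ of $H$. So $\ord H\ge\gamma$.

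Let $\chi$ be smooth with compact support, and such that $\chi(x)=x$ on $[-1,1]$. Define $\sigma(0,\cdot,\cdot)=0$ and
\[
\sigma(t,x,h):=2^{-j(1+\eta)}\chi(2^jx)\,\chi(2^jh)\qquad\text{for }t\in J_j .
\]
This function is bounded and Lipschitz in $(x,h)$. Its derivative $\partial_x\sigma=2^{-j\eta}\chi'(2^jx)\chi(2^jh)$ is $\eta$-H\"older uniformly in $j$. The zero process is a solution. Moreover $\sigma(t,x,H_t)=A_tx$ when $t\in J_j$ and $|x|\le2^{-j}$.

The elementary integral $\ell_j:=\int_{J_j}A\,dB$ is $2^{-j\eta}$ times a sum of $N_j$ absolute increments of $B$. By Chebyshev's inequality and the Borel--Cantelli lemma,
\[
\ell_j\sim2^{-j\eta}\sqrt{2N_j|J_j|/\pi}\quad\text{a.s.}
\]
Since $\eta<1/(2\gamma)$, there is $\beta>0$ such that a.s.\ $\ell_{j-1}\ge2^{\beta j}$ for large $j$. For $t>0$ put
\[
Z_t:=\exp\Big(-\int_t^1A\,dB+\frac12\int_t^1A_s^2\,ds\Big),
\]
and let $Z_0:=0$. Each complete cell contributes a nonnegative amount to $\int_t^1A\,dB$. Hence, for $j\geq2$,
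\[
\sup_{J_j}Z\le\exp\big(1+2\|B\|_\infty-\ell_{j-1}\big).
\]
So $Z$ is continuous and $\zeta:=\sup_j2^j\sup_{J_j}Z$ is finite. The process $X:=Z/\zeta$ is strictly positive on $(0,1]$, is at most $1$, and satisfies $\sigma(\cdot,X,H)=AX$.

On $(1/j,1]$, the process $X$ is $X_{1/j}$ times one of at most $\exp(C2^{j/\gamma})$ predictable stochastic exponentials. The exponential that occurs is bounded by $\exp(C(1+\|B\|_\infty)2^{j/\gamma})$. Round $X_{1/j}$ to a multiple of $\exp(-2^{2j/\gamma})$, and replace $X$ by $0$ on $[0,1/j]$. This approximates $X$ by one of at most $\exp(C2^{2j/\gamma})$ predictable processes. The error is a.s.\ $O(2^{-qj})$ for every $q$, so $\ord X=\infty$.

Apply Theorem \ref{th:calc}(d) to the exponential function and the process $\log X_{t\vee(1/j)}$. Together with Theorem \ref{th:calc}(b), this gives
\[
X_t-X_{1/j}=(AX\cdot B)_t-(AX\cdot B)_{1/j},\qquad t\ge1/j .
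\]
Letting $j\to\infty$ shows that $X$ is a second solution.
\end{proof}

\begin{remark}
\textup{(a)} When the solution is unique, it is the a.s.\ uniform limit of the processes $X^N$, which are classical solutions in countable enlargements of $\ff$. Indeed, if $(K^N)$ had two cluster points with positive probability, two measurable selections would give two different solutions through \eqref{ode}.

\textup{(b)} The process $H$ in the last proof can also be formed for $0<\gamma<1/2$. It has order at least $\gamma$, and $\int_{1/j}^1H\,dB\to\infty$ a.s. So the threshold $1/2$ already appears for the given Brownian motion $B$.
\end{remark}

\appendix
\section{Auxiliary lemmas}

The two lemmas below were used in the proofs of Theorems \ref{th:calc}, \ref{th:conv} and \ref{th:sde}. Their constants depend only on $d$ and $m$.

\begin{lemma}\label{gauss}
For every integrand $c\in\cP$, and all $N\ge1$, $v>0$ and $u\ge0$,
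\[
\P\Big(\|c\|\le v,\ V_N(c\cdot B)>Cv\big(\sqrt{N\log(eN)}+u\big)\Big)\le Ce^{-u^2/2}.
\]
\end{lemma}
\begin{proof}
Treat each coordinate separately. By the Dambis--Dubins--Schwarz theorem and scaling, it suffices to bound $V_N(W)$ for a real Brownian motion $W$ on $[0,1]$. The function $w(t):=\sqrt{t\log(e/t)}$ is increasing and concave on $[0,1]$. The variable $\Theta:=\sup_{s<t}|W_t-W_s|/w(t-s)$ is finite by L\'evy's modulus of continuity, hence integrable by Fernique's theorem. By concavity,
\[
V_N(W)\le\Theta\,Nw(1/N)=\Theta\sqrt{N\log(eN)} .
\]
Also, $V_N(W)$ is the supremum of the centred Gaussian variables $\sum_i\pm(W_{t_i}-W_{t_{i-1}})$, whose variances are at most $1$. The Gaussian concentration inequality \cite{ledoux} states that such a supremum exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.
\end{proof}

Let $\cS_n$ be the set of right-continuous step functions on $[0,\infty)$ with values in $2^{-n^2}\mathbb Z^d\cap[-4^n,4^n]^d$ and with at most $2^n$ jumps, all located in $2^{-n^2}\mathbb Z\cap[0,n]$. Then $\log|\cS_n|\le C(n+1)^22^n$.

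\begin{lemma}\label{steps}
Let $n\ge1$. Let $f:[0,1]\to\R^d$ be continuous with $\|f\|_\infty\le4^n$. Let $\theta:[0,1]\to[0,n]$ be continuous and strictly increasing, with $\theta(0)=0$. There is $g\in\cS_n$ such that $\sup|g|\le\|f\|_\infty$ and
\[
\|f-g\circ\theta\|_{L^2(d\theta)}\le\theta(1)^{1/2}\,2^{-n}V_{2^n}(f)+C2^{(n-n^2)/2}\big(1+\|f\|_\infty\big).
\]
\end{lemma}
\begin{proof}
Let $\delta:=2^{-n}V_{2^n}(f)+2^{-n^2}$. Starting from $0$, mark the successive times at which $f\circ\theta^{-1}$ has moved by $\delta$ since the previous mark. There are fewer than $2^n$ such times, since otherwise $V_{2^n}(f)\ge2^n\delta$. Freezing $f\circ\theta^{-1}$ between the marks gives a step function within $\delta$ of it.

Round the coordinates of its values towards zero, and its jump times upwards, to multiples of $2^{-n^2}$. The result $g$ lies in $\cS_n$. The error is at most $\delta+\sqrt d\,2^{-n^2}$ outside a set of length at most $2^{n-n^2}$, and at most $2\|f\|_\infty$ on that set.
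\end{proof}

\begin{thebibliography}{99}

\bibitem{aksamit} A. Aksamit, Entropy and additional utility of a discrete information disclosed progressively in time, arXiv:2603.24266 (2026).

\bibitem{ADI1} S. Ankirchner, S. Dereich and P. Imkeller, The Shannon information of filtrations and the additional logarithmic utility of insiders, \emph{Ann. Probab.} 34 (2006), 743--778.

\bibitem{ADI2} S. Ankirchner, S. Dereich and P. Imkeller, Enlargement of filtrations and continuous Girsanov-type embeddings, \emph{S\'eminaire de Probabilit\'es XL}, Springer, 2007.

\bibitem{BDR} A. Block, Y. Dagan and A. Rakhlin, Majorizing measures, sequential complexities, and online learning, \emph{Proceedings of the Conference on Learning Theory}, 2021.

\bibitem{CFV} L. Coutin, P. Friz and N. Victoir, Good rough path sequences and applications to anticipating stochastic calculus, \emph{Ann. Probab.} 35 (2007), 1172--1193.

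\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

\bibitem{davie} A. M. Davie, Differential equations driven by rough paths: an approach via discrete approximation, \emph{Appl. Math. Res. Express} (2007).

\bibitem{devore} R. A. DeVore, Nonlinear approximation, \emph{Acta Numer.} 7 (1998), 51--150.

\bibitem{dudley} R. M. Dudley, The sizes of compact subsets of Hilbert space and continuity of Gaussian processes, \emph{J. Funct. Anal.} 1 (1967), 290--330.

\bibitem{duncan} T. E. Duncan, On the calculation of mutual information, \emph{SIAM J. Appl. Math.} 19 (1970), 215--220.

\bibitem{ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, Amer. Math. Soc., 2001.

\bibitem{massey} J. L. Massey, Causality, feedback and directed information, \emph{Proc. Int. Symp. on Information Theory and its Applications}, 1990.

\bibitem{meyer} P.-A. Meyer, Sur un th\'eor\`eme de J. Jacod, \emph{S\'eminaire de Probabilit\'es XII}, Springer, 1978.

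\bibitem{NP} D. Nualart and \'E. Pardoux, Stochastic calculus with anticipating integrands, \emph{Probab. Theory Related Fields} 78 (1988), 535--581.

\bibitem{OP} D. Ocone and \'E. Pardoux, A generalized It\^o--Ventzell formula. Application to a class of anticipating stochastic differential equations, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 25 (1989), 39--71.

\bibitem{RST} A. Rakhlin, K. Sridharan and A. Tewari, Sequential complexities and uniform martingale laws of large numbers, \emph{Probab. Theory Related Fields} 161 (2015), 111--153.

\bibitem{RV} F. Russo and P. Vallois, Forward, backward and symmetric stochastic integration, \emph{Probab. Theory Related Fields} 97 (1993), 403--421.

\bibitem{yor} M. Yor, Entropie d'une partition, et grossissement initial d'une filtration, in \emph{Grossissements de filtrations: exemples et applications}, Lecture Notes in Math. 1118, Springer, 1985.

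\bibitem{young} L. C. Young, An inequality of the H\"older type, connected with Stieltjes integration, \emph{Acta Math.} 67 (1936), 251--282.

\end{thebibliography}

\end{document}
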